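\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large\bf On the Power of Restricted Likelihood Ratio Tests
When Dimension Grows with Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trosset, Gao, and Priebe showed that, in regular models of fixed dimension, restricting a likelihood ratio test to a submodel of lower dimension increases its local asymptotic power. We determine, in two settings, how quickly dimension may grow with the sample size $n$ before restriction begins to cost power. Null hypotheses are simple and tests have fixed exact size $\alpha$. The cost is the largest amount by which the unrestricted power exceeds the restricted power on the submodel.

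For $k$ normal means with identity covariance and $\limsup k/n<1$, the worst cost over $d$-dimensional submodels of reach at least one tends to zero if and only if $d=o(n^{4/5})$. A Lipschitz bound on curvature moves the threshold to $n^{6/7}$, which a real-analytic submodel attains. If $k$ exceeds a sufficiently large multiple of $n$, then the worst cost tends to one, even for $d=1$.

For the Hardy-Weinberg submodel with $m\to\infty$ alleles, we assume that $m=o(n)$, that the null allele frequencies are of order $1/m$, and that after rescaling they have a limiting distribution with infinite support. The cost then tends to zero if and only if $m=o(n^{6/13})$. It tends to $1-\alpha$ for $n^{6/13}\ll m\ll n^{6/7}$ and to one for $m\gg n^{6/7}$.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{intro}

Restricting a likelihood ratio test (LRT) to a submodel is most tempting when the model has many parameters. We ask whether the asymptotic argument for doing so survives in that situation, beginning with an example.

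\subparagraph{Motivating Example}
Draw $n$ observations from $\mbox{Normal}(\theta,I_k)$ and test $H_0:\theta=0$ at size $\alpha$. Let $\pi_\alpha(\lambda;j)$ be the power of the chi-squared test with $j$ degrees of freedom at noncentrality $\lambda$. The unrestricted LRT has power $\pi_\alpha(n|\theta|^2;k)$. On a linear subspace of dimension $d<k$, the restricted LRT has power $\pi_\alpha(n|\theta|^2;d)$. By Lemma $\chi^2$ below, restriction helps, however large $d$ and $k$ may be.

Now bend the subspace slightly. Write $w=(\theta_2,\ldots,\theta_d)$, fix a small $\epsilon>0$, and consider the submodel
\begin{equation}
\theta_{d+1}=\epsilon\,(1+\sin\theta_1)\,\frac{|w|^2}{1+|w|^2},
\qquad \theta_{d+2}=\cdots=\theta_k=0.
\label{eq:example}
\end{equation}
It contains the $\theta_1$-axis, and its derivatives of each order are bounded independently of $d$. A rough calculation suggests what happens on that axis. The sample mean has $|w|^2\approx d/n$, so it misses the surface by about $\epsilon(1+\theta_1)d/n$. The restricted LRT statistic is reduced by $n$ times the square of this distance. Moving from $0$ to a small $\theta_1>0$ therefore changes the statistic by about
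\[
n\theta_1^2-2\epsilon^2\theta_1d^2/n,
\]
whose minimum is $-\epsilon^4d^4/n^3$. When $d\gg n^{6/7}$, this decrease overwhelms the null standard deviation $\sqrt{2d}$, and the restricted LRT should almost never reject. Section~\ref{asymptotic} makes this calculation rigorous and shows that its exponent is sharp.
\hfill$\Box$

\bigskip\noindent
{\bf Lemma $\chi^2$} (Das Gupta and Perlman \cite{dgp}):
{\em For $\alpha\in(0,1)$, $\lambda>0$, and $1\le d<k$, one has
$\pi_\alpha(\lambda;d)>\pi_\alpha(\lambda;k)$.}
\bigskip

In 1982, Marden conjectured that restricting the alternative always increases the power of an LRT. Pr{\ae}stgaard \cite{praestgaard} proved that the LRT of a linear space of normal means against a convex cone containing it does beat the unrestricted LRT. The general conjecture, however, was refuted by Abu-Dayyeh, Al-Jararha, and Madan; this history is recounted in \cite{tgp}. Related anomalies were found by Brown \cite{brown} and by Men\'endez and Salvador \cite{ms}.

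In 2016, Trosset, Gao, and Priebe \cite{tgp} isolated the dimension-restricted LRT conjecture, in which the submodel has lower dimension than the model. They proved that it holds asymptotically for local alternatives, and they used the Hardy-Weinberg submodel with two alleles to show that it can fail in finite samples. Their asymptotic theorem holds both dimensions fixed.

Work on LRTs in growing dimension has largely concerned the null distribution. Portnoy \cite{portnoy} justified the chi-squared approximation in exponential families with $o(n^{2/3})$ parameters, and boundaries for such approximations are studied in \cite{he,cpz}. That issue does not arise here, because we calibrate both tests exactly. Power under {\em convex}\/ restrictions on normal means was studied by Wei, Wainwright, and Guntuboyina \cite{wwg} and by Han, Sen, and Shen \cite{hss}, who found that restricted LRTs can be suboptimal. From \cite{hss} we borrow the strategy of reading power from the shift in the mean of the statistic. Curved submanifolds are not convex, so different estimates are needed.

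For multinomials with many cells, limit theorems were obtained by Holst \cite{holst} and Morris \cite{morris}. It is known that goodness-of-fit tests with small, unequal expected counts can be badly biased \cite{haberman}, and that they can respond to contiguous alternatives in some directions \cite{im,ak}. That mechanism drives Section~\ref{HW}. We know of no earlier work that locates the dimension at which the comparison in \cite{tgp} breaks down.

We do so for simple null hypotheses, measuring the cost of restriction by the largest excess of unrestricted over restricted power. Section~\ref{asymptotic} treats normal means and takes the worst case over submodels of reach at least one. If $\limsup k/n<1$, then the cost vanishes exactly when $d=o(n^{4/5})$, or exactly when $d=o(n^{6/7})$ if curvature is also required to be uniformly Lipschitz. Section~\ref{HW} returns to the Hardy-Weinberg submodel, now with $m\to\infty$ alleles, $m=o(n)$, and null frequencies that are comparable but unequal in the sense of Assumption~A. There the cost vanishes exactly when $m=o(n^{6/13})$, and for $m\gg\sqrt n$ the conclusion of \cite[Theorem~1]{tgp} is reversed at explicit local alternatives. In both settings, faster growth drives the cost to one, its largest possible value. Section~\ref{disc} considers the scope of these results.

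\section{Asymptotic Theory}
\label{asymptotic}

Throughout, $\alpha\in(0,1)$ is fixed and every test has size exactly $\alpha$, with randomization if necessary. We write $\beta_U$ and $\beta_R$ for the unrestricted and restricted power functions, $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Recall that $\pi_\alpha(\lambda;j)\ge\alpha$ and that
\[
\sup_{\lambda\ge0}\left|\pi_\alpha(\lambda;j)-\Phi\left(\lambda/\sqrt{2j}-z_\alpha\right)\right|\to0
\quad\mbox{as } j\to\infty .
\]
The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

Two elementary devices will be used without comment. First, to prove a limit uniformly, it suffices to consider an arbitrary sequence of submodels and alternatives, and to pass to a subsequence on which the relevant ratios converge in $[0,\infty]$. Second, if a statistic equals $a_n+O_P(\sigma_n)$ under $H_0$, then its critical value is $a_n+O(\sigma_n)$.

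By a submodel of $\RR^k$ we mean a connected $C^\infty$ embedded submanifold $\Psi$, without boundary, that is a closed set and contains $0$. For $p\in\Psi$, let $P_p$ and $Q_p=I-P_p$ be the orthogonal projections onto the tangent and normal spaces. The {\em reach}\/ of $\Psi$ is at least $\rho$ if every $x$ with $\dist(x,\Psi)<\rho$ has a unique nearest point $\Pi(x)\in\Psi$. By \cite[Theorem~4.18]{federer}, this is equivalent to
\begin{equation}
|Q_p(q-p)|\le|q-p|^2/(2\rho)\quad\mbox{for all }p,q\in\Psi .
\label{eq:reach}
\end{equation}
In that case, $\Pi(p+\nu)=p$ whenever $\nu$ is normal at $p$ and $|\nu|<\rho$ \cite[Theorem~4.8]{federer}. Moreover, $\Pi$ is smooth on $\{\dist(\cdot,\Psi)<\rho\}$ \cite{ls}, and there $\dist(x,\Psi)^2$ has gradient $2(x-\Pi(x))$.

Let $S_p(v)$ be the derivative of $q\mapsto P_q$ at $p$ in the direction $P_pv$. This symmetric matrix sends tangent vectors to normal vectors and normal vectors to tangent vectors. On tangent vectors it is the second fundamental form, so (\ref{eq:reach}) gives $\|S_p(v)\|\le|v|/\rho$. For $s\in[0,1]$, let $\M_s(k,d,\rho)$ be the class of $d$-dimensional submodels of $\RR^k$ that have reach at least $\rho$ and satisfy
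\begin{equation}
\|S_p(v)-S_q(v)\|\le2\,|v|\,|p-q|^s/\rho^{1+s}
\quad\mbox{for all }p\ne q\in\Psi,\ v\in\RR^k .
\label{eq:holder}
\end{equation}
Condition (\ref{eq:holder}) is automatic if $s=0$ or if $|p-q|\ge\rho$. For $s=1$ it says that curvature is Lipschitz. The class shrinks as $s$ or $\rho$ increases.

For testing $H_0:\theta=0$ from $n$ observations of $\mbox{Normal}(\theta,I_k)$, with $1\le d<k$ depending on $n$, define
\[
\Delta_{n,s}=\sup_{\Psi\in\M_s(k,d,1)}\ \sup_{\theta\in\Psi}\ \left[\beta_U(\theta)-\beta_R(\theta)\right]\ \ge0 .
\]
In the lemmas and proofs we multiply the sample mean and the parameter by $R=\sqrt n$. We then observe $\theta+Z$, where $Z\sim\mbox{Normal}(0,I_k)$ and $\theta\in\Psi\in\M_s(k,d,R)$. The restricted LRT statistic is
\[
\Lambda(x)=|x|^2-\dist(x,\Psi)^2=\max_{p\in\Psi}\left[2\ip{x}{p}-|p|^2\right].
\]
The quantity that governs its behavior is
\[
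b=d^{(3+s)/2}/R^{2+s}.
\]
We will show that curvature adds to $\Lambda$ a drift whose slope in $\theta$ is $O(b)$, and then that a slope of this order can occur. We first need some estimates for $\Pi$.

\begin{lemma}
\label{lm:geometry}
Let $\Psi\in\M_s(k,d,R)$, $\kappa\in(0,1)$, $\theta\in\Psi$, and $|z|\le\kappa R$. Put
\[
p=\Pi(\theta+z),\quad J=D\Pi(\theta+z),\quad \zeta=|P_\theta z|,\quad
H=\sum_{i=1}^kS_p(Je_i)e_i .
\]
Then $J$ has rank $d$, $\|J\|\le1/(1-\kappa)$, $H$ is normal at $p$, and
\begin{equation}
|H|\le Cd/R,\qquad|p-\theta|\le C\zeta,\qquad\|P_p-P_\theta\|\le C\zeta/R .
\label{eq:basic}
\end{equation}
For a unit tangent vector $u$ at $\theta$, put $F(z)=\ip{H+Q_p(p-\theta)}{Q_pu}$ and $z^*=Q_\theta z-P_\theta z$. Then
\begin{equation}
|F(z)+F(z^*)|\le C(d+\zeta^2)\,\zeta^{1+s}/R^{2+s}.
\label{eq:cancel}
\end{equation}
The constants depend only on $\kappa$.
\end{lemma}

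\subparagraph{Proof}
Let $\nu=\theta+z-p$, so that $|\nu|\le\kappa R$. Define $Av=S_p(v)\nu$, so that $\|A\|\le\kappa$. Differentiating the identity $P_{\Pi(x)}(x-\Pi(x))=0$ gives $AJ+P_p-J=0$, that is,
\begin{equation}
J=(I-A)^{-1}P_p .
\label{eq:J}
\end{equation}
This proves the claims about $J$. The sum defining $H$ does not depend on the orthonormal basis. In a basis of tangent and normal vectors at $p$, only the $d$ tangent terms survive, and each is a normal vector of length at most $C/R$.

For $t\in[-1,1]$, replace $z$ by $Q_\theta z+tP_\theta z$, and attach the subscript $t$ to the resulting quantities. Then $p_0=\theta$ and
\[
p_t'=J_tP_\theta z,\qquad (P_{p_t})'=S_{p_t}(p_t').
\]
Integration yields the rest of (\ref{eq:basic}).

For (\ref{eq:cancel}) we may assume that $\zeta>0$. Put $\eta=(\zeta/R)^s\in[\zeta/R,1]$. Since $|\nu_t-\nu_0|\le C\zeta$, condition (\ref{eq:holder}) gives $\|A_t-A_0\|\le C\eta$, and (\ref{eq:J}) gives $\|J_t-J_0\|\le C\eta$. Write
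\[
H_t-H_0=\sum_i(S_{p_t}-S_\theta)(J_te_i)e_i+\sum_iS_\theta\left((J_t-J_0)e_i\right)e_i .
\]
Each sum has at most $2d$ nonzero terms in a suitable basis, so $|H_t-H_0|\le Cd\eta/R$.

Now let $v=J_0P_\theta z$ and $M=S_\theta(v)$. We have $p_t'=v+O(\zeta\eta)$ and $(P_{p_t})'=M+O(\zeta\eta/R)$. Because $p_t'$ is tangent at $p_t$,
\[
\left(Q_{p_t}(p_t-\theta)\right)'=-(P_{p_t})'(p_t-\theta)=-tMv+O(\zeta^2\eta/R).
\]
Integrating from $0$ to $t=\pm1$, we obtain
\begin{align*}
H_t+Q_{p_t}(p_t-\theta)&=H_0-Mv/2+O\left((d+\zeta^2)\eta/R\right),\\
Q_{p_t}u&=\mp Mu+O(\zeta\eta/R).
\end{align*}
The leading terms have lengths $O((d+\zeta^2)/R)$ and $O(\zeta/R)$, and their inner products cancel in $F(z)+F(z^*)$.
\hfill$\Box$

\begin{lemma}
\label{lm:expand}
Suppose that $R\to\infty$, $\limsup k/R^2<1$, and $\Psi\in\M_s(k,d,R)$. There is a nonrandom function $\mu$ on $\Psi$ such that, uniformly in $\Psi$ and $\theta\in\Psi$,
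\begin{gather}
\Lambda(\theta+Z)=|\theta|^2+2\ip{\theta}{Z}+|P_\theta Z|^2+\mu(\theta)+O_P(d/R),
\label{eq:expand}\\
|\mu(\theta)-\mu(0)|\le Cb|\theta|+C(d/R^2)|\theta|^2 .
\label{eq:drift}
\end{gather}
\end{lemma}

\subparagraph{Proof}
Fix $\kappa<1$ with $\limsup k/R^2<\kappa^2$, and let $\tilde Z$ be the projection of $Z$ onto the ball of radius $\kappa R$. We use the notation of Lemma~\ref{lm:geometry} with $z=\tilde Z$. Gaussian concentration gives $\Pr(\tilde Z\ne Z)\le e^{-cR^2}$. Every integrand below is bounded by a fixed polynomial in $R$ and $|Z|$, so this event contributes $O(e^{-cR^2})$ to each expectation. Such terms are negligible beside $d^2/R^2$ and $b$.

Put
\[
G(\theta,z)=|z|^2-\dist(\theta+z,\Psi)^2-|P_\theta z|^2,
\qquad\mu(\theta)=EG(\theta,\tilde Z).
\]
For (\ref{eq:expand}) it suffices to prove that $\Var G(\theta,\tilde Z)\le Cd^2/R^2$. Since $P_p(p-\theta)=P_pz$,
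\begin{equation}
\tfrac12\nabla_zG=p-\theta-P_\theta z=(P_p-P_\theta)z+Q_p(p-\theta).
\label{eq:grad}
\end{equation}
By (\ref{eq:reach}) and (\ref{eq:basic}), the last term has length at most $C\zeta^2/R$, and hence second moment at most $Cd^2/R^2$.

For the other term we use Stein's formulas (see \cite{bz}): if $V:\RR^k\to\RR^k$ is Lipschitz, then
\begin{equation}
E\ip{Z}{V}=E\dv V,\qquad
E\left(\ip{Z}{V}-\dv V\right)^2\le E|V|^2+E\|DV\|_F^2 ,
\label{eq:stein}
\end{equation}
where $V$ is evaluated at $Z$ and $\|\cdot\|_F$ is the Frobenius norm. Take $V_j=(P_p-P_\theta)e_j$. Inside the ball, $\dv V_j=\ip{H}{e_j}$. The matrices $P_p-P_\theta$ and $S_p(v)$ have rank at most $2d$, and $J$ has rank $d$. Hence, inside the ball,
\[
\sum_j|V_j|^2\le\frac{Cd\zeta^2}{R^2},\qquad
\sum_j\|DV_j\|_F^2=\sum_i\|S_p(Je_i)\|_F^2\le\frac{Cd^2}{R^2}.
\]
Summing (\ref{eq:stein}) over $j$ and using $|H|\le Cd/R$ gives $E|(P_p-P_\theta)Z|^2\le Cd^2/R^2$. The same bound holds with $\tilde Z$, which is a shorter multiple of $Z$. Because $Z\mapsto\tilde Z$ is $1$-Lipschitz, the Gaussian Poincar\'e inequality now gives the variance bound.

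We turn to (\ref{eq:drift}). By rotational symmetry, $E|P_\theta\tilde Z|^2$ does not depend on $\theta$. Since $\theta+\tilde Z-p$ is normal at $p$, the derivative of $\mu$ along a unit tangent vector $u$ is
\[
\partial_u\mu=-2E\ip{\theta+\tilde Z-p}{u}
=-2E\ip{\tilde Z}{Q_pu}+2E\ip{Q_p(p-\theta)}{Q_pu}.
\]
Inside the ball, $\dv(Q_pu)=-\ip{H}{u}=-\ip{H}{Q_pu}$. Thus (\ref{eq:stein}) gives
\[
\partial_u\mu=2EF(\tilde Z)+O(e^{-cR^2}).
\]
As $\tilde Z^*$ and $\tilde Z$ have the same distribution, (\ref{eq:cancel}) yields $|\partial_u\mu|\le Cb$.

If $|\theta|\le R$, then every point of the segment $[0,\theta]$ is within $R/2$ of an endpoint. By Lemma~\ref{lm:geometry} with $\kappa=1/2$, its image under $\Pi$ is a path in $\Psi$ of length at most $2|\theta|$, and (\ref{eq:drift}) follows. For $|\theta|>R$, note that $G(\theta,Q_\theta z)=0$, so (\ref{eq:basic}) and (\ref{eq:grad}) give $|G(\theta,z)|\le C\zeta^2$. Hence $|\mu|\le Cd$ everywhere, and $d\le(d/R^2)|\theta|^2$.
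\hfill$\Box$

\bigskip
Next we construct submodels on which moving away from $H_0$ makes the restricted statistic smaller, in the sense that
\begin{equation}
\Pr\left(\Lambda(\theta+Z)\le\Lambda(Z)-|\theta|^2\right)\to1 .
\label{eq:wrong}
\end{equation}

\begin{lemma}
\label{lm:surface}
Suppose that $d\le R^2$ and $b\to\infty$. There are $\Psi\in\M_s(d+1,d,R)$ and $\theta\in\Psi$ that satisfy (\ref{eq:wrong}), with $|\theta|=c_1b$ for an absolute constant $c_1>0$.
\end{lemma}

\subparagraph{Proof}
Let $\ell=\sqrt d$ if $s<1$ and $\ell=R$ if $s=1$. Put $h(w)=|w|^2/(1+|w|^2)$, and let $\Psi$ be the graph of
\[
f(t)=\epsilon\left[R\,h(w/R)+\frac{\ell^{2+s}}{R^{1+s}}\sin(t_1/\ell)\,h(w/\ell)\right],
\qquad t=(t_1,w)\in\RR\times\RR^{d-1}.
\]
For $s=1$, this is (\ref{eq:example}) after rescaling. The derivatives of $h$ of each order have operator norms bounded independently of $d$. Using $\min(1,x)\le x^s$, we find that
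\[
\|D^2f\|\le C\epsilon/R,\qquad
\|D^2f(t)-D^2f(t')\|\le C\epsilon|t-t'|^s/R^{1+s}.
\]
For small $\epsilon$, the first bound and Taylor's theorem give (\ref{eq:reach}) with $\rho=R$. The tangent projection of a graph is a function of $\nabla f$ whose first two derivatives are bounded by absolute constants. The two bounds therefore give (\ref{eq:holder}) for $|p-q|\le R$ and small $\epsilon$. Fix such an absolute $\epsilon\le1/100$. Put $c_1=\epsilon^2/10^4$ and $\theta=c_1be_1\in\Psi$.

Note that $b=(d/R)(\sqrt d/R)^{1+s}\le d/R\le\sqrt d$. Write $Z=(z_1,z_w,y)$. With probability tending to one,
\[
|z_1|+|y|\le\sqrt b\quad\mbox{and}\quad0.9\sqrt d\le|z_w|\le1.1\sqrt d .
\]
Assume these inequalities, let $b$ be large, and let $x=Z+re_1$ with $0\le r\le c_1b$. Since $|f(t)|\le2\epsilon|w|^2/R$, we have
\[
\dist(x,\Psi)\le3\epsilon d/R\le3\epsilon\sqrt d<R .
\]
Hence $\Pi(x)=(\hat t,f(\hat t))$ satisfies $|\hat t_1|\le\ell/10$ and $\sqrt d/2\le|\hat w|\le2\sqrt d$. It follows that
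\[
f(\hat t)\ge\epsilon\left(\frac15-\frac1{10}\right)\frac{|\hat w|^2}{R}\ge\frac{\epsilon d}{40R},
\qquad
\partial_1f(\hat t)\ge\frac{\epsilon}{40}\left(\frac{\ell}{R}\right)^{1+s}\frac{d}{\ell^2}
=\frac{\epsilon}{40}\left(\frac{\sqrt d}{R}\right)^{1+s}.
\]
The residual is $x-\Pi(x)=(y-f(\hat t))(-\nabla f(\hat t),1)$, and $|y|=o(d/R)$. Its first coordinate is therefore at least $\epsilon^2b/3200>3c_1b$. Consequently,
\[
\frac{\partial}{\partial r}\Lambda(Z+re_1)
=2(z_1+r)-2\ip{x-\Pi(x)}{e_1}\le-c_1b .
\]
Integrating over $r$ gives (\ref{eq:wrong}).
\hfill$\Box$

\bigskip
The second construction uses a large ambient dimension. It is a long curve whose distant parts fit noise well.

\begin{lemma}
\label{lm:curve}
There is an absolute constant $a>0$ such that, as $j\to\infty$, there are curves $\Gamma\in\M_1(j,1,a\sqrt j)$ and points $\theta\in\Gamma$ that satisfy (\ref{eq:wrong}), $|\theta|^2/\sqrt j\to\infty$, and $\Var\Lambda(Z)=O(j)$.
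\end{lemma}

\subparagraph{Proof}
Random selection provides $N=\lfloor e^{cj}\rfloor$ unit vectors $v_i\in\RR^j$, indexed modulo $N$, whose pairwise inner products lie in $[-0.1,0.1]$. Let $\varphi(t)=\exp(t-t^2/(1-t^2))$ for $|t|<1$ and $\varphi(t)=0$ otherwise. Define the $N$-periodic curve
\[
\omega(t)=\sum_{i\in\mathbb Z}\varphi(t-i)v_i .
\]
Then $\omega(i)=\omega'(i)=v_i$, and the first three derivatives of $\omega$ are bounded by absolute constants. We claim that
\begin{equation}
|\omega(t)-\omega(t')|\ge c\min(1,|t-t'|)\quad\mbox{for }|t-t'|\le N/2 .
\label{eq:chord}
\end{equation}
At most four $v_i$ are involved, and their Gram matrix has eigenvalues in $[0.7,1.3]$. We may therefore suppose that the $v_i$ are orthonormal. On $(i,i+1)$, the ratio $\varphi(t-i-1)/\varphi(t-i)$ has positive derivative, because $(\log\varphi)''<0$. Thus $\omega$ is an immersion and is injective modulo $N$. Compactness and shift invariance give (\ref{eq:chord}) for $|t-t'|\le2$. For $|t-t'|\ge2$, the two points are orthogonal and bounded away from $0$. This proves the claim.

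By (\ref{eq:chord}) and the derivative bounds, the curve satisfies (\ref{eq:reach}) and (\ref{eq:holder}) with $s=1$ and an absolute $\rho>0$. Sudakov's inequality gives $E\max_i\ip{Z}{v_i}\ge4L$, where $L=c\sqrt j$. Let $\Gamma$ be the image of $L(\omega-v_0)$, so that $\Gamma\in\M_1(j,1,\rho L)$. Using the points $L(v_i-v_0)$, we obtain
\[
E\Lambda(Z)\ge8L^2-4L^2=4L^2 .
\]
Also, $\Lambda$ is $CL$-Lipschitz, so $\Var\Lambda(Z)=O(j)$.

Let $t_0=j^{-1/8}$ and $\theta=L(\omega(t_0)-v_0)=Lt_0(v_0+O(t_0))$. Then $|\theta|^2$ has order $j^{3/4}$. We bound the maximum that defines $\Lambda(\theta+Z)$ on two arcs.

If $p=L(\omega(t)-v_0)$ with $1\le t\le N-1$, then $\ip{p}{v_0}\le-0.7L$, because $\varphi<1.3$. Hence $2\ip{p}{\theta}\le-|\theta|^2$ for large $j$, and the maximum over this arc is at most $\Lambda(Z)-|\theta|^2$.

The arc $|t|\le1$ lies in a subspace of dimension three. The maximum over it is therefore at most $2|\theta|^2+O_P(1)=o_P(j)$, whereas $\Lambda(Z)-|\theta|^2\ge4L^2-o_P(j)$.
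\hfill$\Box$

\bigskip
We can now describe the cost of restriction. The theorem is stated on the original scale, on which $b=d^{(3+s)/2}n^{-1-s/2}$.

\begin{theorem}
\label{thm:normal}
Fix $\alpha\in(0,1)$ and $s\in[0,1]$, put $\gamma=(4+2s)/(5+2s)$, and let $1\le d<k$ depend on $n$. If $\limsup k/n<1$, then the following hold.
\begin{enumerate}
\item $\Delta_{n,s}\to0$ if and only if $d=o(n^\gamma)$. In that case,
\[
\beta_R(\theta)-\pi_\alpha(n|\theta|^2;d)\to0
\]
uniformly over $\Psi\in\M_s(k,d,1)$ and $\theta\in\Psi$.
\item If $d/n^\gamma\to\infty$ and $b/k^{1/4}\to0$, then $\Delta_{n,s}\to\alpha$.
\item If $b/k^{1/4}\to\infty$, then $\Delta_{n,s}\to1$.
\end{enumerate}
Furthermore, there is an absolute constant $C_0$ such that $k\ge C_0n$ implies $\Delta_{n,s}\to1$, whatever the sequence $d$.
\end{theorem}

\subparagraph{Proof}
We work on the scale $R=\sqrt n$. Observe that
\[
b/d^{1/4}=(d/n^\gamma)^{(5+2s)/4}.
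\]
When $\limsup k/n<1$, Lemma~\ref{lm:expand} gives $\Lambda(Z)=\mu(0)+d+O_P(\sqrt d)$.

Suppose first that $b=o(d^{1/4})$. Then $d=o(R^2)$, so the remainder in (\ref{eq:expand}) is $o_P(\sqrt d)$ and the bound in (\ref{eq:drift}) is $o(\sqrt d+|\theta|^2)$. If $|\theta|^2=O(\sqrt d)$, then $|Q_\theta\theta|\le|\theta|^2/(2R)\to0$, and
\[
\Lambda(\theta+Z)-\mu(0)=|P_\theta(\theta+Z)|^2+o_P(\sqrt d).
\]
The leading term is chi-squared with $d$ degrees of freedom and noncentrality $|\theta|^2+o(1)$. After centering at $d$ and dividing by $\sqrt d$, it has continuous subsequential limits, which are normal or shifted and scaled chi-squared distributions. Applying the display at $0$ and at $\theta$ gives $\beta_R(\theta)=\pi_\alpha(|\theta|^2;d)+o(1)$. If instead $|\theta|^2/\sqrt d\to\infty$, then
\begin{equation}
\Lambda(\theta+Z)-\mu(0)-d=|\theta|^2(1+o_P(1)),
\label{eq:far}
\end{equation}
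and both $\beta_R(\theta)$ and $\pi_\alpha(|\theta|^2;d)$ tend to one. This proves the uniform approximation, and Lemma $\chi^2$ gives $\Delta_{n,s}\to0$.

Next assume the hypotheses of part 2, which imply that $d=o(k)$. If $|\theta|^2=o(\sqrt k)$, then $\beta_U(\theta)\to\alpha$. If $|\theta|^2\ge c\sqrt k$, then Lemma~\ref{lm:expand} again gives (\ref{eq:far}), and $\beta_R(\theta)\to1$. Hence $\limsup\Delta_{n,s}\le\alpha$.

For the lower bounds, suppose that $b\ge cd^{1/4}$, which forces $d\to\infty$ and $b\to\infty$. Embed the submodel of Lemma~\ref{lm:surface} in $\RR^k$; this does not change $\Lambda$. If $b/d^{1/4}$ is bounded, then $d=o(R^2)$, and $(\Lambda(Z)-\mu(0)-d)/\sqrt{2d}$ is asymptotically standard normal. By (\ref{eq:wrong}),
\[
\limsup\beta_R(\theta)\le\Phi(-z_\alpha-c)<\alpha\le\beta_U(\theta).
\]
If $b/d^{1/4}\to\infty$, then (\ref{eq:wrong}) gives $\beta_R(\theta)\to0$. If $b/k^{1/4}\to\infty$, then also $\beta_U(\theta)\to1$. Parts 1--3 follow.

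Finally, let $k\ge C_0n$, where $C_0=\max(1,2/a^2)$. If $d\le k/2$, take $\Psi=\Gamma\times\RR^{d-1}$, with $\Gamma$ from Lemma~\ref{lm:curve} and $j=k-d+1$. Then $\Psi\in\M_s(k,d,R)$. The flat factor adds the same $\chi^2_{d-1}$ variable to both sides of the inequality in (\ref{eq:wrong}). If $d>k/2$, apply Lemmas \ref{lm:expand} and \ref{lm:surface} in $\RR^{d+1}$, with $R$ replaced by $2\sqrt d\ge R$; then $|\theta|^2\ge cd$. In either case, (\ref{eq:wrong}) holds with $|\theta|^2/\sqrt k\to\infty$, and $\Lambda(Z)$ is a constant plus $O_P(\sqrt k)$. Thus $\beta_R(\theta)\to0$ and $\beta_U(\theta)\to1$.
\hfill$\Box$

\bigskip
To illustrate, let $k\sim n/2$. If only reach is controlled, then the limiting cost jumps from $0$ to $\alpha$ at $d=n^{4/5}$, and from $\alpha$ to $1$ at $d=n^{5/6}$. With Lipschitz curvature, the jumps occur at $n^{6/7}$ and $n^{7/8}$, and the real-analytic submodel (\ref{eq:example}) realizes both.

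\section{Hardy-Weinberg Equilibrium}
\label{HW}

The submodels of Section~\ref{asymptotic} were designed to cause trouble. We now study one that was not.

Consider a locus with $m$ alleles, whose frequencies form a probability vector $\tau$. Under Hardy-Weinberg equilibrium, the genotype $\{i,j\}$ has probability $\psi_{ij}(\tau)=2\tau_i\tau_j$ if $i\ne j$, and $\psi_{ii}(\tau)=\tau_i^2$. We observe the genotypes of $n$ individuals and test $H_0:\tau=\bar\tau$. The case $m=2$ is the example of \cite{tgp}.

For multinomial counts $X$ from $N$ trials on $K$ cells, write
\[
G_p=2\sum_{i=1}^KX_i\log\frac{X_i}{Np_i}.
\]
The unrestricted LRT statistic is $G_p$ for the genotype counts, with
\[
K=m(m+1)/2,\qquad N=n,\qquad p=\psi(\bar\tau).
\]
On the submodel, the allele counts are sufficient and multinomial. The restricted LRT statistic is $G_p$ for those counts, with
\[
K=m,\qquad N=2n,\qquad p=\bar\tau .
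\]
We study
\[
\Delta_n=\sup_\tau\left[\beta_U(\tau)-\beta_R(\tau)\right],
\]
where $\tau$ ranges over all probability vectors, under the following condition.

\subparagraph{Assumption A}
We have $m\to\infty$ and $m=o(n)$. The numbers $x_i=m\bar\tau_i$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges weakly to a distribution $\nu$ with infinite support.

\bigskip
For example, one may take $\bar\tau_i$ proportional to $m+i$.

As in Section~\ref{asymptotic}, we will isolate a nonrandom drift in each statistic. For $Y\sim\mbox{Poisson}(\lambda)$, let
\[
I_\lambda(Y)=2\left[Y\log(Y/\lambda)-Y+\lambda\right],\qquad g(\lambda)=EI_\lambda(Y),
\]
with $I_0=g(0)=0$. We also write $\ell(y)=(y+1)\log(y+1)-y\log y$. The approximation $g(\lambda)\approx1+1/(6\lambda)$ underlies a classical correction to $G_p$ \cite{williams}. We need it in differentiated form.

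\begin{lemma}
\label{lm:poisson}
We have $0\le g\le2$ and $\sup_\lambda EI_\lambda(Y)^3<\infty$. The function $g'(\lambda)+2\log\lambda$ extends to an entire function. As $\lambda\to\infty$, $\Var I_\lambda(Y)\to2$ and $\lambda^2g'(\lambda)\to-1/6$.
\end{lemma}

\subparagraph{Proof}
The inequality $0\le I_\lambda(Y)\le2(Y-\lambda)^2/\lambda$ bounds $g$, and it bounds the third moment for $\lambda\ge1$. For $\lambda\le1$, the third moment is at most $C\lambda(1+|\log\lambda|^3)$. As $\lambda\to\infty$, $I_\lambda(Y)$ converges in distribution to $\chi^2_1$, so its variance tends to $2$. Next, $g(\lambda)=2E[Y\log Y]-2\lambda\log\lambda$, and the expectation is entire in $\lambda$.

Let $U$ be uniform on $(0,1)$ and independent of $Y$. Differentiating the Poisson expectation and applying Frullani's integral gives
\begin{align*}
\frac{g'(\lambda)}2&=E\ell(Y)-1-\log\lambda=E\log\frac{Y+U}{\lambda}\\
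&=\int_0^\infty\left[e^{-\lambda t}-e^{-\lambda(1-e^{-t})}\,\frac{1-e^{-t}}{t}\right]\frac{dt}{t}\\
&=\int_1^\infty e^{-\lambda x}\frac{dx}{x}
-\int_0^1e^{-\lambda x}\left[\frac{x}{(1-x)\log^2(1-x)}-\frac1x\right]dx .
\end{align*}
In the last step we truncated the integral near $0$, substituted $x=1-e^{-t}$ in its second term, and removed the truncation using $x/t\to1$. The final bracket is integrable on $(0,1)$ and equals $x/12+O(x^2)$ near $0$. Hence $g'(\lambda)/2\sim-1/(12\lambda^2)$.
\hfill$\Box$

\bigskip
The next lemma is of the same kind as the theorems of Morris \cite{morris}, and it rests on the same comparison with independent Poisson counts. We include a proof because we must allow arbitrary alternatives, and also far more cells than trials.

\begin{lemma}
\label{lm:multi}
Let $K,N\to\infty$, with the numbers $Kp_i$ bounded away from $0$ and $\infty$. Let $X\sim\mbox{\rm Multinomial}(N,q)$, and put
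\[
\delta^2=2N\sum_iq_i\log(q_i/p_i),\qquad\mu(q)=\sum_ig(Nq_i).
\]
\begin{enumerate}
\item If $K=o(N)$, then for every sequence of $q$,
\begin{gather}
G_p=\mu(q)+\delta^2+\xi+o_P(\delta^2+\sqrt K),
\label{eq:dense}\\
|\mu(q)-\mu(p)|\le CK^2N^{-3/2}\delta+C(K/N)\delta^2 .
\label{eq:mdrift}
\end{gather}
Here $\xi=O_P(\sqrt K)$, and $\xi/\sqrt{2K}$ is asymptotically standard normal if $\delta^2=o(N)$.
\item If $N=O(K)$ and the numbers $Kq_i$ are also bounded away from $0$ and $\infty$, then
\begin{equation}
G_p=\mu(q)+\delta^2+O_P(\sqrt N),
\label{eq:sparse}
\end{equation}
uniformly over all $q$ that satisfy the same bounds.
\end{enumerate}
\end{lemma}

\subparagraph{Proof}
The difference $G_p-G_q=2\sum X_i\log(q_i/p_i)$ has mean $\delta^2$ and variance at most $4N\sum q_i\log^2(q_i/p_i)$. In part 2 this is $O(N)$. In part 1 it is at most $C\delta^2\log K$, because $q_i/p_i\le CK$ and
\[
x\log^2x\le C(1+\log^+x)(x\log x-x+1)\quad\mbox{for }x\ge0 .
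\]
Since $\delta\sqrt{\log K}=o(\delta^2+\sqrt K)$, it remains to study $G_q$.

Let $G^{(j)}$ be the statistic $G_q$ computed from the first $j$ trials of an infinite sequence. Let $N'\sim\mbox{Poisson}(N)$ be independent of the trials. The counts $Y_i$ after $N'$ trials are independent Poisson variables, and
\[
\sum_iI_{Nq_i}(Y_i)=G^{(N')}+I_N(N')=G^{(N')}+O_P(1).
\]
Let $\xi$ be the left-hand side minus its mean $\mu(q)$. By Lemma~\ref{lm:poisson}, $\Var\xi\le CK$.

Consider part 1. Since $2N\sum(\sqrt{q_i}-\sqrt{p_i})^2\le\delta^2$, at most $CK\delta^2/N$ cells have $q_i<p_i/2$. On the other cells, $Nq_i\ge cN/K\to\infty$. If $\delta^2=o(N)$, then $\Var\xi\sim2K$, and Lyapunov's theorem gives asymptotic normality. The cells with $q_i<p_i/2$ account for the second term of (\ref{eq:mdrift}), as $g$ is bounded. On the other cells, the estimate $g'(\lambda)=O(\lambda^{-2})$ gives
\[
|g(Nq_i)-g(Np_i)|\le C(K/N)^{3/2}\sqrt N\,|\sqrt{q_i}-\sqrt{p_i}| ,
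\]
and the Cauchy-Schwarz inequality yields the first term.

To finish part 1, we show that $G^{(N')}-G^{(N)}=o_P(\sqrt K)$. Suppose that trial $j+1$ falls in the random cell $i$, which previously held $B$ observations. Then
\[
\tfrac12\left(G^{(j+1)}-G^{(j)}\right)=\ell(B)-\ell(j)-\log q_i=\log U+r,
\qquad U=\frac{B+1}{(j+1)q_i}.
\]
Here $|r|\le1/(B+1)$, because $B\le j$ and $\ell(y)-\log(y+1)\in[y/(y+1),1]$. A $\mbox{Binomial}(j,x)$ variable $B'$ satisfies $E[1/(B'+1)]\le1/((j+1)x)$. With $\eta=K/(j+1)$, summing over cells gives
\[
E|r|\le\eta,\qquad EU^{-1}\le1,\qquad E[U\mid\mbox{first $j$ trials}]\le1+\eta .
\]
Thus $W=E[\log U\mid\mbox{first $j$ trials}]$ satisfies $W\le\eta$ and $EW\ge1-EU^{-1}\ge0$, whence $E|W|\le2\eta$. Also,
\[
E\log^2U\le E(U+U^{-1}-2)\le\eta .
\]
The variables $\log U-W$ are martingale differences. For $N/2\le j\le2N$ we therefore have
\[
E|G^{(j)}-G^{(N)}|\le C(y+\sqrt y),\qquad y=K|j-N|/N .
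\]
At $j=N'$, we have $y=O_P(K/\sqrt N)=o_P(\sqrt K)$. This proves (\ref{eq:dense}).

For part 2, let $T_j=\sum_iX_i\log(X_i/(Kq_i))$, computed from the first $j$ trials. Then $G^{(N)}=2T_N-2N\log(N/K)$. The increments $\ell(B)-\log(Kq_i)$ have bounded absolute means for $j\le2N$, since $0\le\ell(B)\le2B$ and $EB\le Cj/K$. Hence $T_{N'}-T_N=O_P(\sqrt N)$. The variable $T_{N'}$ is a sum of independent terms with second moments at most $CNq_i$, so its variance is $O(N)$. Finally, $2ET_{N'}-2N\log(N/K)=\mu(q)$.
\hfill$\Box$

\bigskip
In particular, if $K=o(N)$ and $\delta^2=O(\sqrt K)$, then the test based on $G_p$ has power
\begin{equation}
\Phi\left(\frac{\delta^2+\mu(q)-\mu(p)}{\sqrt{2K}}-z_\alpha\right)+o(1).
\label{eq:power}
\end{equation}

On the Hardy-Weinberg submodel, both LRTs have the same value
\[
\delta^2=4n\sum_i\tau_i\log(\tau_i/\bar\tau_i).
\]
This is the counterpart of the equality of noncentrality parameters in \cite[Lemma~1]{tgp}. Their drifts, however, are different:
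\[
\mu_U(\tau)=\sum_{i\le j}g(n\psi_{ij}(\tau)),\qquad\mu_R(\tau)=\sum_ig(2n\tau_i).
\]

\begin{lemma}
\label{lm:direction}
Suppose that Assumption A holds and that $m^2/n$ has a limit in $[0,\infty]$. There are constants $c,C>0$ and uniformly bounded numbers $v_i$, with $\sum\bar\tau_iv_i=0$, that have the following property. For every positive sequence $t\to0$, the alternative $\tau_i=\bar\tau_i(1+tv_i)$ eventually satisfies
\begin{equation}
\delta^2\le Cnt^2,\qquad
\mu_U(\tau)-\mu_U(\bar\tau)\ge c\,t\min(n,m^4/n).
\label{eq:up}
\end{equation}
If $m^2/n\to\infty$, then we may take $v_i=2\sum_j\bar\tau_j\log(\bar\tau_j/\bar\tau_i)$, and eventually
\begin{equation}
\mu_R(\tau)-\mu_R(\bar\tau)\le-c\,t\,m^2/n .
\label{eq:down}
\end{equation}
\end{lemma}

\subparagraph{Proof}
Put $\lambda=2n/m^2$ and $w=\min(1,\lambda^{-2})$, and let $\lambda_\infty=\lim\lambda$. By Lemma~\ref{lm:poisson}, the functions $F_n(x)=[g'(\lambda x)-g'(\lambda)]/w$ converge locally uniformly on $(0,\infty)$ to
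\[
F(x)=\begin{cases}
-2\log x&\mbox{if }\lambda_\infty=0,\\
[g'(\lambda_\infty x)-g'(\lambda_\infty)]\max(1,\lambda_\infty^2)&\mbox{if }0<\lambda_\infty<\infty,\\
(1-x^{-2})/6&\mbox{if }\lambda_\infty=\infty .
\end{cases}
\]
In each case $F$ is holomorphic on the right half-plane and tends to $+\infty$ or to $-\infty$ as $x\downarrow0$.

The measures that place mass $\bar\tau_i$ at $x_i$ converge to the probability measure $\nu^*(dx)=x\,\nu(dx)$. Let
\[
V(x)=\int F(xy)\,\nu^*(dy).
\]
This function is analytic and unbounded on $(0,\infty)$. It cannot be constant on the support of $\nu^*$, which has an accumulation point in $(0,\infty)$. Hence $\sigma^2=\Var_{\nu^*}V>0$. Put
\[
v_i=V(x_i)-\sum_j\bar\tau_jV(x_j).
\]
If $\lambda_\infty=0$, then $V(x)=-2\log x+\mbox{constant}$, which gives the stated formula for $v_i$. In every case, $\delta^2\le4nt^2\sum\bar\tau_iv_i^2\le Cnt^2$.

Differentiate along the segment from $\bar\tau$ to $\tau$. Summing over ordered pairs and using $\sum\bar\tau_iv_i=0$, we obtain
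\[
\frac{d\mu_U}{dt}=2n\sum_{i,j}\bar\tau_iv_i\tau_j\,g'(n\psi_{ij})
=2nw\sum_{i,j}\bar\tau_iv_i\tau_j\,F_n(n\psi_{ij}/\lambda).
\]
For $i\ne j$ we have $n\psi_{ij}/\lambda=x_ix_j(1+O(t))$, and the diagonal contributes $O(1/m)$ to the last sum. The derivative is therefore $2nw(\sigma^2+o(1))$, uniformly on the segment. This proves (\ref{eq:up}).

Since $n/m\to\infty$, Lemma~\ref{lm:poisson} also gives
\[
\frac{d\mu_R}{dt}=2n\sum_i\bar\tau_iv_i\,g'(2n\tau_i)
=-\frac{m^2}{12n}\left[\operatorname{Cov}_{\nu^*}\left(V(x),x^{-2}\right)+o(1)\right].
\]
If $\lambda_\infty=0$, then $V(x)$ and $x^{-2}$ are both strictly decreasing. Their covariance is then positive, and (\ref{eq:down}) follows.
\hfill$\Box$

\subparagraph{Counterexample}
Suppose that Assumption A holds and that $m^2/n\to\infty$. For fixed $h>0$, consider the local alternative
\[
\tau_i=\bar\tau_i\left(1+\frac{2h}{\sqrt n}\sum_j\bar\tau_j\log\frac{\bar\tau_j}{\bar\tau_i}\right),
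\]
which moves a little probability from common alleles to rare ones. Here $\delta=O(1)$. For the restricted LRT, (\ref{eq:mdrift}) shows that the numerator in (\ref{eq:power}) is $O(1+m^2n^{-3/2})=o(\sqrt m)$. For the unrestricted LRT, (\ref{eq:up}) provides a drift of at least $ch\sqrt n$, while the fluctuations in (\ref{eq:sparse}) are $O_P(\sqrt n)$ with constants that do not depend on $h$. Therefore
\[
\lim_{n\to\infty}\beta_R(\tau)=\alpha\ \mbox{ for every }h,
\qquad\mbox{but}\qquad
\lim_{h\to\infty}\liminf_{n\to\infty}\beta_U(\tau)=1 .
\]
\hfill$\Box$

\bigskip
If we allow all alternatives, then restriction becomes costly with fewer than $\sqrt n$ alleles, while every expected genotype count still tends to infinity.

\begin{theorem}
\label{thm:HW}
Fix $\alpha\in(0,1)$ and suppose that Assumption A holds.
\begin{enumerate}
\item $\Delta_n\to0$ if and only if $m=o(n^{6/13})$.
\item If $m/n^{6/13}\to\infty$ and $m=o(n^{6/7})$, then $\Delta_n\to1-\alpha$.
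\item If $m/n^{6/7}\to\infty$, then $\Delta_n\to1$.
\end{enumerate}
\end{theorem}

\subparagraph{Proof}
We may suppose that $m/n^{6/13}$, $m^2/n$, and $m/n^{6/7}$ converge in $[0,\infty]$.

If $m=o(n^{6/7})$, then $m^2n^{-3/2}=o(m^{1/4})$, so (\ref{eq:mdrift}) gives
\[
\mu_R(\tau)-\mu_R(\bar\tau)=o(\delta^2+\sqrt m).
\]
Using (\ref{eq:power}) when $\delta^2=O(\sqrt m)$, and (\ref{eq:dense}) when $\delta^2/\sqrt m\to\infty$, we obtain
\begin{equation}
\sup_\tau\left|\beta_R(\tau)-\Phi\left(\delta^2/\sqrt{2m}-z_\alpha\right)\right|\to0 .
\label{eq:restricted}
\end{equation}
In particular, $\beta_R\ge\alpha-o(1)$ uniformly, so $\limsup\Delta_n\le1-\alpha$.

Let $m=o(n^{6/13})$. If $\delta^2/\sqrt m\to\infty$, then $\beta_R(\tau)\to1$. If $\delta^2=O(\sqrt m)$, then (\ref{eq:mdrift}) gives
\[
\delta^2+|\mu_U(\tau)-\mu_U(\bar\tau)|=O\left(\sqrt m+m^{17/4}n^{-3/2}\right)=o(m).
\]
Since $\sqrt{2K}\sim m$ for the unrestricted LRT, (\ref{eq:power}) gives $\beta_U(\tau)\to\alpha$. Thus $\Delta_n\to0$.

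Next let $cn^{6/13}\le m=o(n^{6/7})$, and apply Lemma~\ref{lm:direction} with $t=\epsilon m^{1/4}/\sqrt n$. By (\ref{eq:up}) and (\ref{eq:restricted}),
\begin{gather*}
\beta_R(\tau)\le\Phi(C\epsilon^2-z_\alpha)+o(1),\\
\mu_U(\tau)-\mu_U(\bar\tau)\ge c\epsilon\min\left(m^{1/4}\sqrt n,\ m^{17/4}n^{-3/2}\right),
\end{gather*}
with constants that do not depend on $\epsilon$. There are two possibilities.
\begin{enumerate}
\item If $m/n^{6/13}$ is bounded, then the drift is at least $c\epsilon m$, and (\ref{eq:power}) gives $\beta_U(\tau)\ge\Phi(c\epsilon-z_\alpha)+o(1)$. A small $\epsilon$ shows that $\liminf\Delta_n>0$.
\item If $m/n^{6/13}\to\infty$, then the drift is of larger order than $m$ when $m^2=o(n)$, and of larger order than $\sqrt n$ when $n=O(m^2)$. By (\ref{eq:power}) or (\ref{eq:sparse}), respectively, $\beta_U(\tau)\to1$. Letting $\epsilon\downarrow0$ gives $\liminf\Delta_n\ge1-\alpha$.
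\end{enumerate}
This proves part 2. If $m\ge cn^{6/7}$, then the Counterexample gives $\liminf\Delta_n\ge1-\alpha$, which completes part 1.

Finally, let $m/n^{6/7}\to\infty$, and apply Lemma~\ref{lm:direction} with $t=\epsilon m^2/n^2$. For a small fixed $\epsilon$, (\ref{eq:up}) and (\ref{eq:down}) give $\delta^2=O(m^4/n^3)$ and
\[
\delta^2+\mu_R(\tau)-\mu_R(\bar\tau)\le(C\epsilon^2-c\epsilon)\frac{m^4}{n^3}
\le-\frac{c\epsilon}2\,\frac{m^4}{n^3}.
\]
As $m^4/n^3\gg\sqrt m$, (\ref{eq:dense}) shows that $\beta_R(\tau)\to0$. At the same alternative,
\[
\mu_U(\tau)-\mu_U(\bar\tau)\ge c\epsilon m^2/n\gg\sqrt n ,
\]
and (\ref{eq:sparse}) shows that $\beta_U(\tau)\to1$.
\hfill$\Box$

\section{Discussion}
\label{disc}

In fixed dimension, the results of \cite{tgp} make any loss of power at a local alternative a finite-sample effect. Theorems \ref{thm:normal} and \ref{thm:HW} mark the limit of that reassurance. Below the thresholds, restriction costs nothing asymptotically, uniformly over all alternatives in the submodel. Sufficiently far above them, there are alternatives that the unrestricted LRT detects with probability tending to one and the restricted LRT with probability tending to zero, although the restriction is true and both tests have exact size.

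The argument in \cite{tgp} compares two statistics with equal noncentralities and unequal degrees of freedom. In growing dimension there is a third ingredient, the drift $\mu$. Its value at the null affects only the critical value. Its slope affects power, because it produces a term that is linear in the distance from the null, whereas the noncentrality is quadratic. This is why our thresholds differ from the threshold $n^{2/3}$ associated with the chi-squared approximation.

The results do not recommend the unrestricted LRT in general. In part 2 of Theorem~\ref{thm:HW}, the restricted LRT behaves just as classical theory predicts, by (\ref{eq:restricted}). The unrestricted LRT wins at certain alternatives because its own drift points toward them, and the same drift works against it in the opposite direction. In part 3, and in Theorem~\ref{thm:normal}, the restricted LRT is itself severely biased.

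Several questions remain. We have treated only simple null hypotheses, and we have not computed the limiting cost at the critical rates. Theorem~\ref{thm:normal} identifies $n$ as the critical order of the ambient dimension, but it leaves open the range $1\le\lim k/n<C_0$. Theorem~\ref{thm:HW} excludes equal allele frequencies, for which symmetry makes the slope of each drift vanish at the null, and it excludes $m$ of order $n$ or greater. Finally, the restricted LRT fails at the same exponent, $6/7$, for the analytic normal submodel (\ref{eq:example}) and for the Hardy-Weinberg submodel. It would be interesting to find a general class of smooth models for which that exponent is sharp.

\end{document}
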